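\documentclass[3p,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{Sparse Kernel Logistic Regression: sharp thresholds for sparsity and for probability estimation with Mat\'ern kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kernel logistic regression (KLR) estimates class probabilities, but every training point enters its decision function. Consolo, Manno and Amaldi recently proposed a sparse variant, S-KLR, which shifts the logistic loss by a margin $\lambda$ and discards the points whose dual variables reach a small lower bound $\gamma$. In this work, we ask whether it is the shift that makes the model sparse. We answer the question for $N$ noisy data points in dimension $p$ and Mat\'ern kernels of Sobolev order $s>\max\{1,p/2\}$. The behavior of S-KLR is governed by $\Theta=CN^{1-2s/p}$, where $C$ is the weight of the loss. Suppose that $\gamma=o(C)$, $1+\lambda=o(CN)$ and $\Theta=O(1+\lambda)$. We prove that the classifier is consistent if and only if $\Theta=o(1+\lambda)$. In that case, the fraction of discarded points vanishes if and only if $\Theta=o(\log(C/\gamma))$, and a monotone transformation of the score recovers the class probabilities if and only if $\Theta\to0$. The last two thresholds do not depend on the shift, and the probabilities are lost strictly before sparsity appears. The role of the shift is to keep the classifier consistent when $C$ is large enough to produce sparsity.
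\end{abstract}
\end{frontmatter}

\section{Introduction}

Kernel Logistic Regression (KLR) and Support Vector Machines (SVMs) are two standard methods for nonlinear binary classification. Both build a decision function from kernel functions centered at the training points, and their dual training problems have a similar structure \cite{JH,Keerthi}. KLR also estimates the conditional class probabilities, which are needed whenever decisions have unequal or changing costs.

The price of these estimates is a dense model. All the dual variables of KLR are positive, so that memory and prediction time grow with the whole training set. Greedy selection of the data points \cite{ZH} is one remedy. Consolo, Manno and Amaldi \cite{CMA} introduced a convex alternative, called S-KLR. It shifts the logistic loss by a hyperparameter $\lambda\ge0$ and discards the dual variables that reach a small lower bound. On their benchmarks it matches the accuracy of SVM with, on average, less than half of the data points.

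The shift is presented in \cite{CMA} as the source of this sparsity. However, the values of $\lambda$ tested there are proportional to the weight $C$ of the loss, and the authors observe that $\lambda$ has little effect when $C$ is small. This suggests a question that does not seem to have been studied. \emph{Is it $\lambda$ or $C$ that makes S-KLR sparse, and do the probability estimates survive up to the point where this happens?}

In this work, we settle the question for Mat\'ern kernels, a family that includes the Laplacian kernel. We identify three thresholds for $C$, each up to constant factors. They concern the probability estimates, the sparsity and the classification error, and only the last one depends on $\lambda$. For instance, take the Laplacian kernel in dimension $p\ge2$ and the rule $\lambda=C/10$ recommended in \cite{CMA}. The probabilities are then lost at $C\asymp N^{1/p}$, whereas sparsity only starts at $C\asymp N^{1/p}\log N$. Below the first threshold, a larger shift actually increases the limiting values of all the dual variables.

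Section \ref{sec:back} recalls the S-KLR formulation and discusses previous work. Section \ref{sec:main} states the thresholds and some consequences. In Section \ref{sec:mech} we derive them from matching upper and lower estimates on the fluctuations of the decision function. Section \ref{sec:conc} contains concluding remarks. The remaining proofs are in the appendices.

\section{S-KLR and previous works on asymptotic sparsity}\label{sec:back}

\subsection{S-KLR model and training formulation}

Let $(x_i,y_i)\in\R^p\times\{-1,1\}$, $i=1,\dots,N$, be the training set. Let $k(x-x')$ be a kernel with $k(0)=1$, and let $H$ be its reproducing kernel Hilbert space, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Write $g(t)=\log(1+e^t)$ and $G(t)=t\log t+(1-t)\log(1-t)$, so that $g'$ is the logistic function and $G'$ is its inverse.

Given $C>0$, $\lambda\ge0$ and $0<\gamma<C/2$, the bounded formulation of \cite{CMA} is
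\begin{subequations}\label{eq:dual}
\begin{align}
\min_{\bm\alpha}\quad&\frac12\|\omega\|^2+C\sum_iG\Big(\frac{\alpha_i}{C}\Big)-\lambda\sum_i\alpha_i,
\qquad \omega=\sum_i\alpha_iy_i\,k(\cdot-x_i),\\
\text{s.t.}\quad&\sum_i\alpha_iy_i=0,\qquad \gamma\le\alpha_i\le C-\gamma\quad\text{for all }i.
\end{align}
\end{subequations}
The decision function is $F=\omega-b$, where $b$ is a multiplier of the equality constraint. With $\delta=\gamma/C$, the optimality conditions read
\begin{equation}\label{eq:kkt}
a_i:=\frac{\alpha_i}{C}=a\big(y_iF(x_i)\big),\qquad
a(t)=\min\big\{1-\delta,\max\{\delta,g'(\lambda-t)\}\big\}.
\end{equation}
Apart from the bounds, they are the optimality conditions for the shifted loss $g(\lambda-yF)$. The $i$-th point is \emph{discarded} if $\alpha_i=\gamma$, that is, if
\begin{equation}\label{eq:discard}
y_iF(x_i)\ge\lambda+\log\frac{1-\delta}{\delta}.
\end{equation}

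Our statements concern $F$ before the discarded terms are deleted. The deletion changes it by at most $N\gamma$. If $b$ is not unique, it is chosen by any measurable rule that ignores the order of the data. If \eqref{eq:dual} is infeasible, which will have vanishing probability, we set $F=0$ and $\bm\alpha=\bm0$.

\subsection{Previous work on sparsity and probability estimation}

In \cite{St1} Steinwart proves asymptotic lower bounds on the number of support vectors. In \cite{St2} he shows that, for the hinge loss and the Gaussian kernel, their fraction tends to twice the Bayes risk. Bartlett and Tewari \cite{BT} determine the limiting fraction for a family of convex losses, and show that there is no sparsity where the probabilities can be estimated.

These works treat a fixed loss and a slowly vanishing regularization, so that sparsity is determined by the shape of the loss. In S-KLR the loss changes with $N$ and becomes sharper as $\lambda$ grows. Moreover, the transitions found below occur when the regularization coefficient $1/(CN)$ is much smaller than $1/N$.

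After a rescaling, the shifted logistic loss is a coherence function in the sense of Zhang et al.\ \cite{Zhang}. Its hinge loss limit and the link function \eqref{eq:link} below go back to that work. Pinsky \cite{Pinsky} studies the hinge loss limit of the dual problem for a fixed dataset. For Sobolev kernels, the inconsistency of regression estimates that fit the noise at the scale $N^{-1/p}$ is established in \cite{RZ,Haas}, and Proposition \ref{prop:main}(i) is in the same spirit. We are not aware of earlier results that locate the onset of sparsity for S-KLR.

\section{Three thresholds for S-KLR}\label{sec:main}

In this section we describe the setting, state the main result and discuss its meaning for hyperparameter tuning.

\subsection{Setting and main result}

We use the Mat\'ern kernel of order $s>p/2$, whose Fourier transform is proportional to $(1+|\xi|^2)^{-s}$. Then $H$ is the Sobolev space $H^s(\R^p)$. The Laplacian kernel $\exp(-|x|)$ corresponds to $s=(p+1)/2$.

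The data are independent copies of $(X,Y)$, where $X$ has density $q$ on $\X=[0,1]^p$ and $\eta(x)=P(Y=1\mid X=x)$. The hyperparameters are deterministic and may depend on $N$. The following assumptions hold throughout.
\begin{itemize}
\item[(A1)] The functions $q$ and $\eta$ are continuous on $\X$, with $q>0$ and $0<\eta<1$. Moreover, $\eta$ is not constant and $P(\eta(X)=1/2)=0$.
\item[(A2)] As $N\to\infty$, we have $\gamma/C\to0$ and $(1+\lambda)/(CN)\to0$.
\end{itemize}
The second part of (A2) is the usual requirement that the regularization vanish, applied to the normalized function $F/(1+\lambda)$.

Let $\mathcal E_N$ be the misclassification probability of $\operatorname{sign}F$ minus the Bayes risk, and let $d_N$ be the fraction of discarded points. We measure the error of the probability estimates by
\[
r_N=\inf_\psi\int_\X|\psi(F(x))-\eta(x)|\,q(x)\,dx,
\]
where $\psi:\R\to[0,1]$ ranges over the nondecreasing functions. The function $\psi$ may depend on the data and even on $\eta$. Thus $r_N$ is a lower bound for every monotone calibration, including Platt scaling \cite{Platt} and isotonic regression. Finally, we set
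\[
\Theta=C\,N^{1-2s/p}.
\]
Limits of random variables are in probability, and ``whp'' means with probability tending to one.

\begin{proposition}\label{prop:main}
Assume that $s>1$ and $\Theta=O(1+\lambda)$. Then
\begin{itemize}
\item[(i)] $\mathcal E_N\to0$ if and only if $\Theta/(1+\lambda)\to0$.
\end{itemize}
When this condition holds,
\begin{itemize}
\item[(ii)] $d_N\to0$ if and only if $\Theta/\log(C/\gamma)\to0$;
\item[(iii)] $r_N\to0$ if and only if $\Theta\to0$.
\end{itemize}
In each case, if the quantity on the right stays bounded away from zero, then so does the expectation of the quantity on the left.
\end{proposition}

The restriction $s>1$ is automatic for $p\ge2$. It is only used for the ``only if'' parts of (ii) and (iii).

\subsection{Some properties of the dense phase}

When $\Theta\to0$ we can identify the solution. Define
\begin{equation}\label{eq:link}
\pi_\lambda(t)=\frac{g'(\lambda+t)}{g'(\lambda+t)+g'(\lambda-t)}.
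\end{equation}
For $0<\eta<1$, let $W_\lambda(\eta)$ be the unique $W\in[1,1/\max\{\eta,1-\eta\})$ such that
\[
G'(W\eta)+G'(W(1-\eta))=2\lambda.
\]
The following result is proved in \ref{app:upper}.

\begin{proposition}\label{prop:dense}
If $\Theta\to0$, then
\[
\int_\X|\pi_\lambda(F)-\eta|\,q\to0
\qquad\text{and}\qquad
\frac1N\sum_i\Big|\frac{\alpha_i}{C}-W_\lambda(\eta(x_i))\,P(Y\ne y_i\mid X=x_i)\Big|\to0 .
\]
\end{proposition}

Notice that $W_0=1$ and that $W_\lambda$ is strictly increasing in $\lambda$. In this phase the shift therefore moves the dual variables away from zero, including those of the correctly classified points.

Notice also that the probabilities must be read through $\pi_\lambda$. The limiting score is
\[
\tfrac12\big[G'(W_\lambda\eta)-G'(W_\lambda(1-\eta))\big],
\]
which exceeds $G'(\eta)$ when $\lambda>0$ and $\eta>1/2$. Hence the usual KLR estimate $g'(F)$ is overconfident.

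\subsection{Consequences for hyperparameter tuning}

To avoid a two-dimensional grid search, \cite{CMA} suggests $\lambda=C/10$, with a fixed $\gamma$. If $C\to\infty$, this rule satisfies (A2) and $\Theta=o(1+\lambda)$. For $n\to\infty$, the conditions $C/\log C=o(n)$ and $C=o(n\log n)$ are equivalent. Proposition \ref{prop:main} thus gives the following.

\begin{corollary}
Consider the Laplacian kernel with $p\ge2$. Let $\gamma$ be fixed, $C\to\infty$ and $\lambda=C/10$. Then $\mathcal E_N\to0$, and
\[
r_N\to0\iff C=o(N^{1/p}),\qquad d_N\to0\iff C=o(N^{1/p}\log N).
\]
\end{corollary}

Between these two scales the model is dense, and no monotone calibration of it is consistent. Since $\mathcal E_N\to0$ in all three phases, the limiting accuracy does not distinguish between them.

\section{Fluctuations of the decision function}\label{sec:mech}

Let $\X_+=\{x\in(0,1)^p:\eta(x)>1/2\}$ and $u=F-\lambda$. We only discuss $\X_+$, because exchanging the labels gives the same statements where $\eta<1/2$.

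The following heuristic explains the thresholds. Neighboring data points are at distance about $\ell=N^{-1/p}$. At that scale, a dual variable of size $C$ bends the decision function by about $C\ell^{2s-p}=\Theta$. A fluctuation of $u$ changes the estimated probability when it has order $1$, discards a point when it has order $\log(1/\delta)$, and changes the predicted class when it has order $1+\lambda$. The next two results make this precise.

\subsection{An upper estimate that does not depend on the shift}

Across the class boundary, $F$ moves from about $-\lambda$ to about $\lambda$. This transition can dominate the objective, so that a comparison of objective values is too coarse for our purpose. In \ref{app:upper} we show that its effect does not propagate into $\X_+$.

Let $\eps=1/(CN)$, and let $\|\cdot\|_1$ denote the $L^1$ norm. A \emph{cut-off} is a smooth compactly supported function with values in $[0,1]$.

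\begin{proposition}\label{prop:upper}
Let $U\subset\X_+$ be a closed ball. There are a cut-off $\chi$, supported in $\X_+$ and equal to one near $U$, and a constant $c$, both independent of the hyperparameters, such that whp
\[
\eps\|\chi u\|^2+\|\chi u\|_1+\frac1N\sum_i|(\chi u)(x_i)|\le c\,(1+\Theta).
\]
\end{proposition}

The proof is an iteration of De Giorgi type \cite{DG}, with tail terms as in the regularity theory of nonlocal equations \cite{DKP}. It is combined with a sampling inequality that loses no logarithmic factor. Such a loss would merge the thresholds (ii) and (iii).

\subsection{A matching lower estimate}

We write $|E|$ for the volume of a set $E$. The following result is proved in \ref{app:lower}.

\begin{proposition}\label{prop:lower}
Let $U\subset\X_+$ be a closed ball.
\begin{itemize}
\item[(i)] Assume that $s>1$, $\liminf\Theta>0$ and $\Theta=o(1+\lambda)$. Then, for every $T>0$,
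\[
\liminf\E\,\big|\{x\in U:u(x)>T\Theta\}\big|>0,\qquad
\liminf\E\,\frac{\#\{i:y_i=1,\ u(x_i)>T\Theta\}}{N}>0 .
\]
\item[(ii)] If $\Theta\asymp1+\lambda$, then $\liminf\E\,|\{x\in U:F(x)<0\}|>0$.
\end{itemize}
\end{proposition}

Part (i) exhibits a source of sparsity. A small cluster of negative points pulls $F$ down, and the surrounding positive points hold it near the margin. Since $(-\Delta)^s$ has no maximum principle for $s>1$ (see, e.g., \cite{AJS}), the decision function overshoots, and some of these positive points are discarded.

\subsection{Proof of Proposition \ref{prop:main}}

All the preceding results hold along subsequences, with the same proofs. By (A1), finitely many closed balls contained in $(0,1)^p\setminus\{\eta=1/2\}$ cover all but an arbitrarily small probability. For the ``if'' parts it is therefore enough to argue on one ball $U\subset\X_+$. Since $\mathcal E_N$, $d_N$ and $r_N$ are bounded, the ``only if'' parts follow from the last assertion of the proposition.

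\smallskip\noindent(i) Let $\Theta=o(1+\lambda)$. Along a subsequence with $\lambda\to\infty$, Proposition \ref{prop:upper} gives
\[
|\{x\in U:F\le0\}|\le c(1+\Theta)/\lambda\to0\quad\text{whp}.
\]
Along a subsequence with $\lambda$ bounded we have $\Theta\to0$. Then Proposition \ref{prop:dense} applies, and $\pi_\lambda(F)-1/2$ has the sign of $F$. In both cases $\mathcal E_N\to0$. If instead $\Theta\asymp1+\lambda$, we use Proposition \ref{prop:lower}(ii) and the bound $\mathcal E_N\ge\int_{U\cap\{F<0\}}(2\eta-1)q$.

\smallskip\noindent(ii) By \eqref{eq:discard}, a discarded point of either label satisfies $|u(x_i)|\ge\log((1-\delta)/\delta)$. By Proposition \ref{prop:upper}, the discarded points in $U$ form whp a fraction at most $c(1+\Theta)/\log(1/\delta)$ of the sample. This proves the ``if'' part. Conversely, if $T\Theta\ge\log(1/\delta)$ for some constant $T$, all the points counted in Proposition \ref{prop:lower}(i) are discarded.

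\smallskip\noindent(iii) The ``if'' part follows from Proposition \ref{prop:dense}, as $\pi_\lambda$ is increasing. Let now $\liminf\Theta>0$. By (A1), after exchanging the labels if necessary, there are closed balls $U,U'\subset\X_+$ and numbers $\bar\eta$ and $\zeta>0$ with $\eta\le\bar\eta-\zeta$ on $U$ and $\eta\ge\bar\eta+\zeta$ on $U'$. By Proposition \ref{prop:upper} there is a constant $T$ such that, whp, $u\le T\Theta$ on at least half of $U'$.

Let $\psi$ be nondecreasing. If $\psi(\lambda+T\Theta)\le\bar\eta$, the error of $\psi(F)$ is at least $\zeta$ on that half. Otherwise it is at least $\zeta$ on $U\cap\{u>T\Theta\}$. Hence, whp,
\[
r_N\ge\zeta\,(\min q)\,\min\big\{|U'|/2,\ |U\cap\{u>T\Theta\}|\big\},
\]
and Proposition \ref{prop:lower}(i) gives $\liminf\E r_N>0$.\qed

\section{Concluding remarks}\label{sec:conc}

We determined when a consistent S-KLR classifier with a Mat\'ern kernel is sparse, and when its score can be calibrated. Both properties are decided by $C$, and the two never hold together. The shift has a different and useful role: it multiplies by $1+\lambda$ the value of $C$ at which the classifier starts to overfit.

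Some questions remain open. Our lower bounds hold in expectation and their constants are very small, so they do not give the level of sparsity above the threshold. We have not treated the interpolation regime $\Theta/(1+\lambda)\to\infty$. Finally, the results do not cover the Gaussian kernel used in the experiments of \cite{CMA}, because its Hilbert space contains no cut-off functions.

\appendix

\section{Some technical lemmas}\label{app:tools}

The letter $c$ denotes positive constants that may change from line to line. They never depend on $N$, $C$, $\lambda$ or $\gamma$. We write $t_\pm=\max\{\pm t,0\}$. We have $\|h\|_\infty\le\|h\|$, $\eps\Theta=N^{-2s/p}$, and $\langle f,h\rangle=\int(\mathcal Lf)h$, where $\mathcal L=c_s(1-\Delta)^s$ for a constant $c_s>0$. The reproducing property gives
\begin{equation}\label{eq:weak}
\eps\langle\omega,h\rangle=\frac1N\sum_ia_iy_ih(x_i)\qquad\text{for all }h\in H.
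\end{equation}

Let $[h]_Q$ be the Sobolev--Slobodeckij seminorm of order $s$ on a cube $Q$, and fix $0<\beta<\min\{1,s-p/2\}$. We use the following standard facts \cite{DS,DPV}.
\begin{itemize}
\item[(S1)] For cubes with disjoint interiors, $\sum_Q[h]_Q^2\le c\int|\xi|^{2s}|\hat h|^2\le c\|h\|^2$.
\item[(S2)] On every cube $Q$ there is a polynomial $P$ of degree less than $s$ with $\sup_Q|h-P|\le c|Q|^{s/p-1/2}[h]_Q$.
\item[(S3)] For a fixed cube $Q$ and a fixed $E\subset Q$ of positive volume, the H\"older norm satisfies $\|h\|_{C^\beta(Q)}\le c_{Q,E}\big([h]_Q+\int_E|h|\big)$.
\end{itemize}
The last two combine the Bramble--Hilbert lemma with the Sobolev embedding.

\begin{lemma}\label{lem:global}
There is a deterministic sequence $\kappa_N\to0$ such that, whp, \eqref{eq:dual} is feasible and $\eps(\|\omega\|+|b|+\lambda)\le\kappa_N$.
\end{lemma}

\begin{proof}
For some constant $\pi_0>0$, the class sizes satisfy $n_{\pm1}\ge\pi_0N$ whp. The point $\alpha_i^0=\gamma N/n_{y_i}$ is feasible as soon as $n_{\pm1}\ge2\delta N$, and its objective value is at most $2\gamma^2N^2$. The optimal value is at least $\frac12\|\omega\|^2-CN(1+\lambda)$. Thus
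\[
\eps^2\|\omega\|^2\le4\delta^2+2\eps(1+\lambda)\to0 .
\]

Let $t=\log(4/\pi_0)$. If $-b>\|\omega\|+\lambda+t$, then $F>\lambda+t$ everywhere. By \eqref{eq:kkt}, the positive points then have $a_i\le\delta+\pi_0/4$ and the negative ones have $a_i\ge1/2$. For large $N$ this contradicts $\sum_ia_iy_i=0$. By symmetry, $|b|\le\|\omega\|+\lambda+t$.
\end{proof}

The next lemma avoids a logarithmic loss by adapting the size of the cubes to the sample. This idea is used by Krieg and Sonnleitner \cite{KS} for the approximation of Sobolev functions from random points.

\begin{lemma}\label{lem:sampling}
Fix $\zeta>0$ and a measurable $w:\X\times\{-1,1\}\to[-1,1]$. There is a constant $c_\zeta$ such that whp, simultaneously for all $h\in H$ and all $1$-Lipschitz $\psi$ with $\psi(0)=0$,
\[
\Big|\frac1N\sum_iw(x_i,y_i)\psi(h(x_i))-\E\big[w(X,Y)\psi(h(X))\big]\Big|\le\zeta\int_\X|h|+c_\zeta N^{-s/p}\|h\| .
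\]
\end{lemma}

\begin{proof}
Fix an integer $J$. Call a dyadic cube $Q$ \emph{regular} if, for each dyadic $Q'\subset Q$ lying $J$ generations below it, the empirical means of $\mathbf 1_{Q'}$ and $w\mathbf 1_{Q'}$ are within $2^{-J}|Q'|$ of their expectations. The cube $\X$ is regular whp. Starting from $\X$, split a cube whenever its volume exceeds $1/N$ and all its children are regular. This yields a finite partition $\mathcal Q$ into regular cubes.

Let $t_j=N2^{-pj}$, and let $V_j$ be the fraction of the cubes of generation $j$ that have an irregular child. Then
\[
\sum_{Q\in\mathcal Q}|Q|^{1+2s/p}\le N^{-2s/p}(1+Z),\qquad Z=\sum_{j:\,t_j>1}t_j^{2s/p}V_j .
\]
Bernstein's inequality gives $\E V_j\le c_Je^{-t_j/c_J}$. Changing one data point changes $V_j$ by at most $2t_j/N$, so $\operatorname{Var}V_j\le t_j^2/N$ by the Efron--Stein inequality. Both facts bound $\E|V_j-\E V_j|$, and the geometric mean of the two bounds is at most $c_JN^{-1/4}t_j^{1/2}e^{-t_j/c_J}$. As the $t_j$ form a geometric progression, $\E Z\le c_J$ and $\E|Z-\E Z|\to0$. Hence $Z\le c_J$ whp.

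Take $Q\in\mathcal Q$. Let $P$ be as in (S2) and put $\rho_Q=\sup_Q|h-P|$. By equivalence of norms on polynomials,
\[
\sup_Q|P|+\operatorname{diam}(Q)\sup_Q|\nabla P|\le c\,m_Q,\qquad m_Q=\rho_Q+\frac1{|Q|}\int_Q|h| .
\]
On each $Q'$, replace $h$ by the value of $P$ at the center of $Q'$. This changes $h$ by at most $\rho_Q+c2^{-J}m_Q$. Both the empirical and the true mass of $Q$ are at most $c|Q|$. By regularity, the discrepancy of the resulting step function on $Q$ is at most $c2^{-J}|Q|m_Q$.

Thus $Q$ contributes at most $c2^{-J}\int_Q|h|+c|Q|\rho_Q$, with $c$ independent of $J$. Choose $J$ with $c2^{-J}\le\zeta$. By (S1), (S2) and the Cauchy--Schwarz inequality,
\[
\sum_{Q\in\mathcal Q}|Q|\rho_Q\le c\Big(\sum_{Q\in\mathcal Q}|Q|^{1+2s/p}\Big)^{1/2}\|h\|\le c_JN^{-s/p}\|h\|.\qedhere
\]
\end{proof}

We also need some standard estimates, with an explicit dependence on the cut-off.

\begin{lemma}\label{lem:cut}
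Let $\theta=1/(2s)\in(0,1)$. There is an integer $r$ such that the following hold for all $f,h\in H$ and every cut-off $\chi$ supported in $\X$, with $A_\chi=\|\chi\|_{C^r}$.
\begin{itemize}
\item[(a)] $\|\chi f\|_{H^t}\le cA_\chi\|f\|_{H^t}$ for $t\in\{s-1,s\}$, and $\|\chi f\|\le\|f\|+cA_\chi\|f\|_{H^{s-1}}$.
\item[(b)] $|\langle f,\chi h\rangle-\langle\chi f,h\rangle|\le cA_\chi\|f\|_{H^{s-1}}\|h\|$.
\item[(c)] $\|f\|_{H^{s-1}}\le c\|f\|^{1-\theta}\|f\|_1^\theta$.
\item[(d)] If $h$ has compact support, at distance at least $d\in(0,1]$ from that of $f$, then $|\langle f,h\rangle|\le cd^{-r}\min\{\|f\|_1,\|f\|_\infty\}\|h\|_1$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $m(\xi)=(1+|\xi|^2)^{1/2}$. Peetre's inequality and the mean value theorem give
\[
m(\xi)^t\le c\,m(\xi-\xi')^{|t|}m(\xi')^t,\qquad
|m(\xi)^t-m(\xi')^t|\le c\,m(\xi-\xi')^{|t-1|+1}m(\xi')^{t-1}.
\]
Apply Young's convolution inequality on the Fourier side. For $r$ large, multiplication by $\chi$ has norm at most $cA_\chi$ on $H^{s-1}$ and $H^s$. Likewise, for $t\in\{s,2s\}$ the commutator $[(1-\Delta)^{t/2},\chi]$ maps $H^{s-1}$ to $H^{s-t}$ with norm at most $cA_\chi$. The case $t=s$, together with $|\chi|\le1$, completes (a). The case $t=2s$ is (b).

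Part (c) follows by interpolation between $H^s$ and $H^{-s}$, since $\|f\|_{H^{-s}}\le c\|f\|_1$. For (d), take $r>2s+p$ even. Then $\Delta^{r/2}(m^{2s})$ is integrable, so the convolution kernel of $\mathcal L$ is bounded by $c|x|^{-r}$ away from the origin.
\end{proof}

\section{Analysis of the dense phase}\label{app:upper}

We start with a consequence of Lemmas \ref{lem:global} and \ref{lem:cut}(d). Let $\chi$ be a fixed cut-off, and let $h\in H$ be supported in a fixed compact subset of the interior of $\{\chi=1\}$. We have $\omega-\chi u=(1-\chi)\omega+(b+\lambda)\chi$, and $\mathcal L\chi$ is bounded. Hence, whp, for all such $h$,
\begin{equation}\label{eq:tail}
\eps|\langle\omega-\chi u,h\rangle|\le c\kappa_N\|h\|_1 .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Take balls in $\X_+$, concentric with $U$, whose radii decrease geometrically to a limit larger than the radius of $U$. They yield a sequence of cut-offs $\chi_0,\tilde\chi_0,\chi_1,\tilde\chi_1,\dots$ supported in $\X_+$, a further cut-off $\chi$, and a constant $A\ge1$ with these properties:
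\begin{itemize}
\item $\chi_j$ and $\tilde\chi_j$ have $C^r$ norm at most $A^{j+1}$;
\item each of them equals one within distance $A^{-j-1}$ of the support of the next function in the sequence;
\item all of them equal one on the support of $\chi$, and $\chi=1$ near $U$.
\end{itemize}
We will enlarge $A$ finitely many times, independently of $j$. Define
\[
E_j=\eps\|\chi_ju\|^2+\|\chi_j^2u\|_1,\qquad f_j=\tilde\chi_ju,
\]
and apply \eqref{eq:weak} with $h=\chi_{j+1}^2u$. All the estimates below hold on a single event of probability tending to one, for all $j$.

\smallskip\noindent\emph{The right-hand side of \eqref{eq:weak}.}
Let $u_i=u(x_i)$. Up to an error $\delta$, the weight $a_i$ equals $g'(-u_i)$ if $y_i=1$, and $g'(2\lambda+u_i)\in[g'(u_i),1]$ if $y_i=-1$. Since $|t|g'(-|t|)\le1$,
\[
a_iy_iu_i\le1+\delta|u_i|-
\begin{cases}(u_i)_-&\text{if }y_i=1,\\ u_i&\text{if }y_i=-1.\end{cases}
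\]
Multiplying by $\chi_{j+1}^2(x_i)\in[0,1]$, we obtain the same inequality with $h(x_i)$ in place of $u_i$. On the support of $\chi_0$ we have, for some $c_*>0$,
\[
q\,[\eta h_-+(1-\eta)h]=q\,[(2\eta-1)h_-+(1-\eta)h_+]\ge4c_*|h| .
\]
Apply Lemma \ref{lem:sampling} to the three sums, with $\zeta=c_*/3$. For large $N$ we have $\delta\max q\le c_*$, and therefore
\begin{equation}\label{eq:rhs}
\frac1N\sum_ia_iy_ih(x_i)\le1-2c_*\|h\|_1+c\sqrt{\eps\Theta}\,\|h\| .
\end{equation}

\smallskip\noindent\emph{The left-hand side of \eqref{eq:weak}.}
Write $\omega-f_j=(\omega-f_0)+\sum_{l<j}(f_l-f_{l+1})$. The function $f_l-f_{l+1}$ has $L^1$ norm at most $E_l$ and vanishes within distance $A^{-l-2}$ of the support of $h$. By \eqref{eq:tail} and Lemma \ref{lem:cut}(d), after enlarging $A$,
\begin{equation}\label{eq:tau}
\eps|\langle\omega-f_j,h\rangle|\le\tau_j\|h\|_1,\qquad\tau_j=c\kappa_N+\sum_{l<j}A^{l+1}\eps E_l .
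\end{equation}
Put $S_j=\sqrt\eps\,\|\chi_{j+1}u\|$ and $T_j=A^{j+1}\sqrt\eps\,\|f_j\|_{H^{s-1}}$. Since $\chi_{j+1}f_j=\chi_{j+1}u$, Lemma \ref{lem:cut}(a),(b) give, for $A$ large,
\begin{equation}\label{eq:lhs}
\eps\langle f_j,h\rangle\ge S_j^2-S_jT_j,\qquad\sqrt\eps\,\|h\|\le S_j+T_j .
\end{equation}

\smallskip\noindent\emph{The recursion.}
If $\tau_j\le c_*$, then \eqref{eq:rhs}--\eqref{eq:lhs} yield
\[
S_j^2+c_*\|h\|_1\le1+S_jT_j+c\sqrt\Theta\,(S_j+T_j),
\]
so that $E_{j+1}\le c(1+\Theta+T_j^2)$. Moreover, $\|f_j\|_1\le E_j$ and $\|f_j\|\le cA^{j+1}\|\chi_ju\|$. We bound $T_j$ by Lemma \ref{lem:cut}(c) and enlarge $A$ a last time. For a constant $c_0$ independent of $j$, this gives
\begin{equation}\label{eq:rec}
E_{j+1}\le c_0(1+\Theta)+A^{j+1}(\eps E_j)^\theta E_j\qquad\text{whenever }\tau_j\le c_* .
\end{equation}

Let $A'=2A^{1/\theta}$, and suppose that $E_j>2A'c_0(1+\Theta)$ for all $j$. By Lemma \ref{lem:global}, $\eps E_0\le c(\kappa_N+\kappa_N^2)\to0$. We show by induction that $E_j\le(A')^{-j}E_0$. If this holds up to $j$, then for $N$ large, independently of $j$,
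\[
\tau_j\le c\kappa_N+2A\eps E_0\le c_*,\qquad A^{j+1}(\eps E_j)^\theta\le A(\eps E_0)^\theta\le\frac1{2A'} .
\]
Now \eqref{eq:rec} gives $E_{j+1}\le E_j/A'$. Thus $E_j\to0$ as $j\to\infty$, a contradiction.

Hence $E_j\le2A'c_0(1+\Theta)$ for some $j$. Since $\chi u=\chi\cdot\chi_ju$ and $|\chi u|\le\chi_j^2|u|$, this bounds the first two terms in the proposition. The third is then bounded by Lemma \ref{lem:sampling}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dense}]
For $x\in\X_+$ and $\lambda\in[0,\infty]$, let $\phi_\lambda(x)$ be the unique solution $\phi$ of
\[
\eta(x)\,g'(-\phi)=(1-\eta(x))\,g'(2\lambda+\phi),
\]
where $g'(\infty)=1$. By strict monotonicity, it is jointly continuous in $(\lambda,x)$. For finite $\lambda$, the definitions give
\[
\pi_\lambda(\lambda+\phi_\lambda)=\eta,\qquad g'(-\phi_\lambda)=(1-\eta)W_\lambda(\eta),\qquad g'(2\lambda+\phi_\lambda)=\eta W_\lambda(\eta).
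\]
The denominator in \eqref{eq:link} is at least one, so $\pi_\lambda$ and $a$ are Lipschitz uniformly in $\lambda$.

Passing to a subsequence, assume that $\lambda\to\bar\lambda\in[0,\infty]$, and put $\bar\phi=\phi_{\bar\lambda}$. By symmetry and by covering with finitely many balls, it suffices to show that
\begin{equation}\label{eq:goal}
\int_U|u-\bar\phi|+\frac1N\sum_{x_i\in U}|u(x_i)-\bar\phi(x_i)|\to0
\end{equation}
for every closed ball $U\subset\X_+$.

Let $\chi$ be as in Proposition \ref{prop:upper}. Let $\chi'$ be a cut-off equal to one on $U$ and supported in the interior of $\{\chi=1\}$. Fix a small $\zeta>0$ and a smooth $\phi$ with $|\phi-\bar\phi|\le\zeta$ on the support of $\chi$. Set $f=\chi(u-\phi)$ and $h=(\chi')^2f$.

Since $\Theta\to0$, Proposition \ref{prop:upper} shows that $\eps\|f\|^2$, $\eps\|h\|^2$, $\|f\|_1$ and $\|h\|_1$ are bounded whp. In particular $N^{-s/p}\|h\|\to0$. Hence, for every fixed weight $w$, the discrepancy in Lemma \ref{lem:sampling} at this $h$ is $o_P(1)$.

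By Lemma \ref{lem:cut}(b),(c),
\[
\eps\langle f,h\rangle\ge\eps\|\chi'f\|^2-c\eps\|f\|_{H^{s-1}}\|\chi'f\|\ge-c\eps\|f\|_{H^{s-1}}^2=-o_P(1).
\]
Also $\eps\langle\omega-f,h\rangle=o_P(1)$, by \eqref{eq:tail} and the boundedness of $\mathcal L(\chi\phi)$. By \eqref{eq:weak}, it follows that $\frac1N\sum_ia_iy_ih(x_i)\ge-o_P(1)$.

On the support of $\chi$, define $\bar a(x,1)=g'(-\bar\phi(x))$ and $\bar a(x,-1)=g'(2\bar\lambda+\bar\phi(x))$, and set $\bar a=0$ elsewhere. Then $\E[Y\bar a(X,Y)\mid X]=0$, so Lemma \ref{lem:sampling} gives $\frac1N\sum_i\bar a(x_i,y_i)y_ih(x_i)=o_P(1)$. For large $N$ and $x_i$ in the support of $\chi$, the number $\tilde a_i=a(y_i(\lambda+\phi(x_i)))$ is within $\zeta$ of $\bar a(x_i,y_i)$. Therefore
\begin{equation}\label{eq:mono}
\frac1N\sum_i(\tilde a_i-a_i)y_ih(x_i)\le c\zeta\|h\|_1+o_P(1).
\end{equation}

Each term on the left is nonnegative, because $a$ is nonincreasing. For large $N$, the map $t\mapsto a(\lambda+t)$ equals $g'(-t)$ on any fixed bounded interval. So, if $y_i=1$ and $t=|u(x_i)-\phi(x_i)|$, the $i$-th term is at least
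\[
c^{-1}\chi'(x_i)^2\min\{t,t^2\}\ge c^{-1}\sqrt\zeta\,\big(|h(x_i)|-\sqrt\zeta\big),
\]
with $c$ independent of $\zeta$. By Lemma \ref{lem:sampling} and \eqref{eq:mono},
\[
\|h\|_1\le c\sqrt\zeta\,(1+\|h\|_1)+o_P(1).
\]
For small $\zeta$, both $\|h\|_1$ and $\frac1N\sum_i|h(x_i)|$ are thus at most $c\sqrt\zeta+o_P(1)$. Since $h=u-\phi$ on $U$ and $\zeta$ is arbitrary, \eqref{eq:goal} follows.
\end{proof}

\section{Analysis of the local excursions}\label{app:lower}

In this appendix $\liminf\Theta>0$. We first show that any fixed local configuration of points occurs with positive frequency. We then construct two configurations that force the excursions in Proposition \ref{prop:lower}.

Let $\ell=N^{-1/p}$ and $Q_R=[-R,R]^p$. For a fixed integer $R\ge2$, place in $U$ at least $N/c$ disjoint \emph{tiles} $x_Q+\ell Q_R$. When working in a tile, we regard all functions as functions of $z=(x-x_Q)/\ell$.

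A tile is \emph{$B$-good} for a subsample if the following hold:
\begin{itemize}
\item each label occurs at least $2\delta N$ times in the subsample;
\item the tile contains at most $B$ points of the subsample;
\item the decision function $F^\circ$ trained on the subsample, with the same $C,\lambda,\gamma$, satisfies $\|(F^\circ-\lambda)/\Theta\|_{C^\beta(Q_R)}\le B$.
\end{itemize}
The first condition makes \eqref{eq:dual} feasible for both the subsample and the full sample.

A \emph{pattern} is a finite list of $m$ pairs, each consisting of a label and a subset of $Q_R$ of positive volume. A tile \emph{carries} the pattern if $m$ distinct data points have the prescribed labels and locations in it, and the tile is $B$-good for the other $N-m$ points. We call these points \emph{new} and \emph{old}, respectively.

\begin{lemma}\label{lem:insert}
Given $U$ and $R$, there is $B_0$ with the following property. For every $B\ge B_0$ and every fixed pattern, there is $c'>0$ such that, for large $N$, the expected number of tiles carrying the pattern is at least $c'N$.
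\end{lemma}

\begin{proof}
Apply Proposition \ref{prop:upper} to a sample of size $N-m$, and let $f=\chi(F^\circ-\lambda)$. The constant in that proposition does not depend on $m$, and $\eps$ and $\Theta$ only change by factors $1+o(1)$. By (S3), scaling and (S1), whp,
\[
\frac1N\sum_{\text{tiles}}\|F^\circ-\lambda\|_{C^\beta(Q_R)}\le c\big(\|f\|_1+N^{-s/p}\|f\|\big)\le c\,\Theta,
\]
where the norms of $f$ are taken in the variable $x$. The tiles contain at most $N$ points in total. By Markov's inequality, there is $B_0$ independent of $m$ such that whp at least half of the tiles are $B_0$-good.

For a tile $Q$ and an ordered $m$-tuple $J$ of distinct indices, let $\mathcal A(Q,J)$ be the event that $Q$ carries the pattern with new points $J$. By independence and (A1), there is $c''>0$, depending on the pattern, such that
\[
P(\mathcal A(Q,J))\ge(c''/N)^m\,P(Q\text{ is $B$-good for $N-m$ points}).
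\]
There are at least $(N-m)^m$ tuples, so the sum of these probabilities over $Q$ and $J$ is at least a constant times $N$. A tile carrying the pattern contains at most $B+m$ points. It is therefore counted at most $(B+m)^m$ times.
\end{proof}

Consider now a tile that carries a pattern. In the variable $z$, put
\[
\langle f,h\rangle_\ell=c_s\int\big((\ell^2-\Delta)^sf\big)h\,dz=\ell^{2s-p}\langle f,h\rangle,
\]
and let $\|\cdot\|_{(\ell)}$ be the associated norm. Let $\omega^\circ$ and $a_i^\circ$ refer to the solution for the old points, and set
\[
D=\frac{F-F^\circ}{\Theta},\qquad D_0=\frac{\omega-\omega^\circ}{\Theta},\qquad S=\|D_0\|_{(\ell)} .
\]
The difference $D-D_0$ is constant, so $[D]_{Q}\le cS$ on every cube by (S1). Since $\Theta=C\ell^{2s-p}$, the reproducing property gives
\begin{equation}\label{eq:diff}
\langle D_0,h\rangle_\ell=\sum_{\text{old}}(a_i-a_i^\circ)y_ih(z_i)+\sum_{\text{new}}a_iy_ih(z_i).
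\end{equation}
Take $h=D_0$. By the two equality constraints, we may replace $D_0$ by $D$ on the right. The old terms are then nonpositive, because $a$ is nonincreasing. Hence
\begin{equation}\label{eq:energy}
S^2\le\sum_{\text{new}}a_iy_iD(z_i).
\end{equation}

The next lemma is the only place where $s>1$ is used.

\begin{lemma}\label{lem:test}
Let $s>1$ and $\zeta>0$. There are $h,v\in C_c^\infty(\R^p)$ such that $h\le-1/2$ for $|z|\le1/2$, $h\ge0$ for $|z|\ge1$, $\int v=0$, $|v|\le\zeta$, and, for all sufficiently small $\ell$,
\[
\Big|\langle f,h\rangle_\ell-\int fv\Big|\le\zeta\|f\|_{(\ell)}\qquad\text{for all }f\in H^s(\R^p).
\]
\end{lemma}

\begin{proof}
Let $\chi$ be an even cut-off equal to one on the unit ball. For $\rho\ge1$, set $h(z)=(|z|^2-1)\chi(z/\rho)$, which has the required signs. Let $\Phi(\xi)=c_s|\xi|^{2s}\hat h(\xi)$. By scaling, $\|\Phi\|_1\le c\rho^{2-2s}$. We fix $\rho$ so large that the inverse Fourier transform of $\Phi$ is bounded by $\zeta/2$.

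Take an integer $n\ge s$. For $t>0$, the function $|\xi|^{-2n}(1-\chi(\xi/t))\Phi(\xi)$ is the Fourier transform of a real Schwartz function. Approximate the latter by $v_0\in C_c^\infty$ in the Schwartz topology, and put $v=(-\Delta)^nv_0$. Then $\int v=0$. Choosing first $t$ and then $v_0$, we can make $\hat v-\Phi$ arbitrarily small in both $L^1(d\xi)$ and $L^2(|\xi|^{-2s}d\xi)$. In particular, we can ensure that $|v|\le\zeta$.

By Plancherel's theorem and the Cauchy--Schwarz inequality, the difference in the statement is at most $c\|f\|_{(\ell)}$ times
\[
\big\||\xi|^{-s}(\Phi-\hat v)\big\|_{L^2}
+\Big\|\frac{(\ell^2+|\xi|^2)^s-|\xi|^{2s}}{(\ell^2+|\xi|^2)^{s/2}}\,\hat h\Big\|_{L^2}.
\]
The first term is as small as we wish. The second tends to zero with $\ell$, by dominated convergence.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}(i)]
\emph{Choice of the pattern.}
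By (S3), there is $c_1$ depending only on $p$ and $s$ such that
\[
\sup_{Q_2}|D|\le c_1\Big(S+\sup_{Q_2\setminus Q_1}|D|\Big).
\]
Let $c_2=c_1+2$ and $c_3=(c_2+2)(1+2^pc_1)$. We make the following choices, in this order.
\begin{enumerate}
\item Take $h,v$ from Lemma \ref{lem:test} with $\zeta=1/(16c_3)$, and an integer $R\ge2$ such that $Q_R$ contains their supports. Write $\Gamma=\sup_{Q_R\setminus Q_1}|D|$.
\item Take an integer $K\ge(c_2^2+4)(2R)^p$. In particular $K\ge4c_2$.
\item Divide $Q_R\setminus Q_1$ into $n$ congruent cubic cells, so small that $D$ oscillates by at most $(S+\Gamma)/K$ on each. By (S3), the required size depends only on $p,s,R,K$.
\item Take $B\ge B_0$ such that $B\ge1/\Theta$ for large $N$.
\item Take an integer $M\ge\max\{K(T+4nB),\,8B\|h\|_\infty\}$.
\end{enumerate}
The pattern has $M$ negative points in $\{|z|\le1/2\}$ and $KM$ positive points in each cell.

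We claim that, for large $N$, every tile carrying this pattern has a cell on which $u>T\Theta$. Such a cell contains positive data points, and its volume in the variable $x$ is a constant times $1/N$. Both assertions will then follow from Lemma \ref{lem:insert}.

Suppose that the claim fails for a tile. Since $|D-u/\Theta|\le B$ on $Q_R$, every cell contains a point where $D\le T+B$. Hence
\begin{equation}\label{eq:minus}
\sup_{Q_R\setminus Q_1}D_-\ \ge\ \Gamma-\sup_{Q_R\setminus Q_1}D_+\ \ge\ \Gamma-T-B-\frac{S+\Gamma}{K}.
\end{equation}

\smallskip\noindent\emph{The perturbation is confined.}
A new positive point has $a_i\ge1/2$ if $u(z_i)\le0$, and $a_iu(z_i)\le\delta u(z_i)+1$ otherwise. In both cases
\[
a_iD(z_i)\le-\tfrac12D_-(z_i)+\delta\Gamma+3B .
\]
A new negative point contributes at most $c_1(S+\Gamma)$ to \eqref{eq:energy}. We sum these bounds, keeping the terms $D_-(z_i)$ only in a cell where the supremum of $D_-$ is largest. Using \eqref{eq:minus}, the oscillation bound, and $nK\delta\le1$ for large $N$, we obtain
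\[
S^2+\frac{KM}{2}\Gamma\le c_2M(S+\Gamma)+KM(T+4nB).
\]
By the choice of $K$ and $M$, this gives $S^2+KM\Gamma/4\le c_2MS+M^2$. Therefore
\[
S\le(c_2+1)M,\qquad\Gamma\le\frac{(c_2^2+4)M}{K}\le\frac{M}{(2R)^p},\qquad\sup_{Q_1}|D|\le c_1(c_2+2)M,
\]
and $S+\int_{Q_R}|D|\le c_3M$. Since $\int D_0v=\int Dv$, Lemma \ref{lem:test} yields
\begin{equation}\label{eq:up}
\langle D_0,h\rangle_\ell\le\zeta\Big(S+\int_{Q_R}|D|\Big)\le\frac{M}{16}.
\end{equation}

\smallskip\noindent\emph{The contradiction.}
The assumptions imply $\lambda\to\infty$ and $\Theta=o(\lambda)$. So, for large $N$,
\[
F\ge\lambda-\Theta\big(B+c_1(c_2+2)M\big)\ge0\quad\text{on }Q_1 .
\]
Each new negative point thus has $a_i\ge1/2$ and contributes at least $1/4$ to \eqref{eq:diff}. The new positive points lie where $h\ge0$, and at most $B$ old points lie in the support of $h$. Hence
\[
\langle D_0,h\rangle_\ell\ge\frac M4-B\|h\|_\infty\ge\frac M8,
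\]
which contradicts \eqref{eq:up}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}(ii)]
Take $R=2$ and $B\ge B_0$ such that $1+\lambda\le B\Theta$. Divide $Q_1$ into $n$ cells of side $t$, and let the pattern have one negative point in each cell. By Lemma \ref{lem:insert}, it suffices to show that, for a small fixed $t$, every tile carrying the pattern has a cell on which $F<0$. The constants below do not depend on $t$.

Suppose that every cell contains a point where $F\ge0$. Let $\Omega$ be the largest oscillation of $D$ on a cell, and let $\sigma=\sum_{\text{new}}a_i$. Then $D\ge-2B-\Omega$ on $Q_1$, and \eqref{eq:energy} gives
\begin{equation}\label{eq:neg}
S^2+\sum_{\text{new}}a_iD_+(z_i)\le\sigma(2B+\Omega).
\end{equation}

Apply \eqref{eq:diff} with a fixed cut-off that equals one on $Q_1$ and is supported in $Q_2$. This gives $\sigma\le cS+B$, so that $S\le c(B+\Omega)$ by \eqref{eq:neg}.

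If $D(z_i)\ge B$ at a new point, then $F(z_i)\ge0$ and $a_i\ge1/2$. Since $\sigma\le n$, inequality \eqref{eq:neg} also gives
\[
\frac1n\sum_{\text{new}}D_+(z_i)\le B+2(2B+\Omega).
\]
Thus $\int_{Q_1}|D|\le c(B+\Omega)$, and $\|D\|_{C^\beta(Q_1)}\le c(B+\Omega)$ by (S3). It follows that $\Omega\le ct^\beta(B+\Omega)$, and hence $\Omega\le B$ for small $t$.

Consequently $\sigma\le cB$ and $\|F/\Theta\|_{C^\beta(Q_1)}\le cB$. Since each cell meets $\{F\ge0\}$ and $\Theta=O(1+\lambda)$, for small $t$ we have
\[
F\ge-ct^\beta B\,\Theta\ge-(1+\lambda)\quad\text{on }Q_1 .
\]
By \eqref{eq:kkt}, every new point then has $a_i\ge g'(-1)>1/4$. This gives $n/4\le\sigma\le cB$, which is false for small $t$.
\end{proof}

\end{document}
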